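# A Short Proof of the Efficiency of Calibration Estimation in Models With Unmeasured Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ai, Huang and Zhang (2022) estimate the average treatment effect from a binary instrument by solving three calibration problems. Their main theorem asserts that the estimator is asymptotically normal with the efficient variance. This paper gives a short proof, consisting of one proposition, applied three times, and one inequality for reciprocals. The original proof takes for granted a bound on the estimated denominators, which we show is not implied by its listed assumptions. Our proof covers every case in which that bound holds. It needs no such bound if the outcome is binary or integer valued, if its conditional second moment is bounded away from zero, or if small denominators are trimmed.

*Keywords:* Average treatment effect; Calibration; Instrumental variable; Semiparametric efficiency.

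## 1 Introduction

When all confounders are observed, the average treatment effect (ATE) can be estimated efficiently by weighting, with either a series propensity score (Hirano, Imbens and Ridder, 2003) or calibration weights (Chan, Yam and Zhang, 2016). For unmeasured confounders, Wang and Tchetgen Tchetgen (2018) identified the ATE through a binary instrument and found its efficient influence function. Ai, Huang and Zhang (2022, hereafter AHZ) proposed a calibration estimator for that model. Their Theorem 2 states that it attains the efficiency bound.

The proof in the supplement of AHZ compares each fitted function with a population maximizer, and that maximizer with the truth. It then inverts random Hessians and works through nested decompositions with 27 terms. We observe that the three calibration problems are instances of one problem, which can be linearized by testing its first-order condition against a single function. The linearization allows the response to be estimated and the test function to vary with the sample size, so it can be fed into itself. Population maximizers and inverse Hessians then disappear. So do approximation rates for the outcome regressions.

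The ingredients have a history. The test function is the sieve Riesz representer; see Newey (1994), Shen (1997), Chen and Pouzo (2015) and van der Laan et al. (2025), and Hahn, Liao and Ridder (2018) for two-step estimators. The same weighted projection occurs in Chan et al. (2016) and in AHZ. Han and Ding (2026) organize a short efficiency proof around exact balance and projection, for least-squares imputation without unmeasured confounding. Localization by concavity (Hjort and Pollard, 1993) and the Gram matrix bound (Newey, 1997) are standard and are also used by AHZ. Trimming small denominators is familiar from Robinson (1988). Our contribution is the reduction to one proposition and the treatment of the denominator. No result of these papers is used in the proof.

One qualification is needed. AHZ use, without proof, that the sample mean of the inverse squared denominators is bounded in probability. This can fail under their assumptions, so it is in effect a hypothesis of their proof. We prove the theorem under that hypothesis, and also under an alternative moment condition that their assumptions imply unless the outcome degenerates. If both conditions fail, we obtain efficiency only after trimming. In that case neither their argument nor ours settles the untrimmed statement.

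Sections 2 and 3 give the model, the estimator and the theorem. Sections 4 and 5 contain the whole proof. Section 6 gives the example concerning the denominators, and Section 7 concludes. Equation numbers beginning with S refer to the supplement of AHZ.

## 2 Basic Framework

We observe $N$ independent copies of $(D,Z,X,Y)$, where $D\in\{0,1\}$ is the treatment, $Z\in\{0,1\}$ the instrument, $X\in\mathcal X$ the covariates and $Y$ the outcome. Let $f(z|X)=\mathbb P(Z=z|X)$. For an integrable function $V$ of one observation, put

$$p_z^V=\mathbb E[V|Z=z,X],\qquad p^V=\mathbb E[V|Z,X],\qquad \delta^V=p_1^V-p_0^V .$$

We abbreviate

$$a=\frac{2Z-1}{f(Z|X)},\qquad d=\delta^D,\qquad \delta=\frac{\delta^Y}{d},$$

so that $\mathbb E[aV|X]=\delta^V$. Under the identification conditions of Wang and Tchetgen Tchetgen (2018), the ATE equals

$$\tau=\mathbb E[\delta]=\mathbb E[aY/d],$$

and its efficient influence function is

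$$
\begin{aligned}
\varphi_{eff}&=\frac ad\{Y-D\delta-p_0^Y+p_0^D\delta\}+\delta-\tau\\
&=\frac ad\{Y-p^Y-\delta(D-p^D)\}+\delta-\tau .
\end{aligned}\tag{2.1}
$$

The two forms agree because $p_1^Y-\delta p_1^D=p_0^Y-\delta p_0^D$. The efficiency bound is $V_{eff}=\mathbb E[\varphi_{eff}^2]$.

Throughout, $\mathbb P_N$ is the sample average, $\|R\|_N^2=\mathbb P_N[R^2]$, $\|\cdot\|_\infty$ is the supremum norm, and $\|\cdot\|$ is the Euclidean or Frobenius norm. **We write $\doteq$ for equality up to $o_p(N^{-1/2})$.**

## 3 Point Estimation

### 3.1 Estimation of $f(Z|X)^{-1}$, $\delta^D(X)$ and $\tau$

Let $u=u_K(X)\in\mathbb R^K$ be a sieve basis with span $\mathcal S_K$. That is, the $L^2$ distance from any square integrable function of $X$ to $\mathcal S_K$ tends to zero as $K\to\infty$. Let $\rho$ and $\rho_1$ be three times continuously differentiable on open intervals, with negative second derivatives. The ranges of $\rho'$ and $\rho_1'$ must contain, respectively, the intervals $[\eta_2,\eta_1]$ and $[-\eta_3,\eta_3]$ of Assumption 4 below. Examples are $\rho(v)=-e^{-v}$ and $\rho_1(v)=-\log\cosh v$.

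The weights of AHZ are

$$\hat w_K(z|X)=\rho'(\hat g_z),\qquad \hat g_z=\arg\max_{h\in\mathcal S_K}\mathbb P_N\big[1\{Z=z\}\rho(h)-h\big],\qquad z=0,1 .$$

With $\hat a=(2Z-1)\hat w_K(Z|X)$, their estimator of $d$ is

$$\hat d=\rho_1'(\hat g_D),\qquad \hat g_D=\arg\max_{h\in\mathcal S_K}\mathbb P_N\big[\rho_1(h)-\hat aDh\big].$$

Their estimator of $\tau$, and a trimmed version that serves as an intermediate step, are

$$\hat\tau=\mathbb P_N\Big[\frac{\hat aY}{\hat d}\Big],\qquad \tilde\tau=\mathbb P_N\Big[\frac{\hat aY}{\hat d}\,1\{|\hat d|\ge N^{-1/4}\}\Big].$$

Trimmed terms, and terms with $Y_i=0$, count as zero.

### 3.2 Large Sample Properties

The following are the assumptions of AHZ, with their numbering.

**Assumption 1.** Both $1/d$ and $Y/d^2$ are square integrable.

**Assumption 2.** $\mathcal X$ is a compact rectangle in $\mathbb R^r$.

**Assumption 3.** The eigenvalues of $\mathbb E[uu^\top]$ are bounded away from $0$ and $\infty$, uniformly in $K$.

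**Assumption 4.** For some constants $\eta_1>\eta_2>1>\eta_3>0$, we have $\eta_2\le 1/f(z|x)\le\eta_1$ and $|d(x)|\le\eta_3$ for all $z$ and $x$.

**Assumption 5.** For some $\alpha>0$, each of $(\rho')^{-1}(1/f(1|\cdot))$, $(\rho')^{-1}(1/f(0|\cdot))$ and $(\rho_1')^{-1}(d)$ lies within $O(K^{-\alpha})$ of $\mathcal S_K$ in supremum norm.

**Assumption 6.** With $\zeta=\sup_{x\in\mathcal X}\|u_K(x)\|$, we have $\zeta^4K^3/N\to0$ and $\sqrt NK^{-\alpha}\to0$.

**Theorem 1.** *Let Assumptions 1–6 hold.*

1. *We have $\tilde\tau-\tau\doteq\mathbb P_N[\varphi_{eff}]$, and $\sqrt N(\tilde\tau-\tau)\xrightarrow{d}N(0,V_{eff})$.*

2. *We have $\hat\tau-\tau\doteq\mathbb P_N[\varphi_{eff}]$, and $\sqrt N(\hat\tau-\tau)\xrightarrow{d}N(0,V_{eff})$, if either*

$$\text{(a)}\quad \mathbb P_N[\hat d^{-2}]=O_p(1)\qquad\text{or}\qquad\text{(b)}\quad \mathbb E\big[1\{Y\ne0\}/d^4\big]<\infty .$$

Part 2 under (a) is Theorem 2 of AHZ as their proof establishes it. Condition (a) is the factor they set equal to $O_p(1)$ when bounding (S5.56).

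Condition (b) already follows from Assumption 1 in each of these cases:

- the nonzero values of $Y$ are bounded away from zero, as for binary and count outcomes;
- $\mathbb E[Y^2|X]$ is bounded away from zero;
- $|d|$ is bounded away from zero.

In these cases $\hat\tau$ is efficient under Assumptions 1–6 alone.

The proof does not use Assumption 2, and it needs only $\zeta^4K^2/N\to0$ in place of $\zeta^4K^3/N\to0$. The sieve property is used only for the functions $p_z^Y/d$, $\delta/d$ and $p_z^D\delta/d$, and with no rate. The original proof uses an approximation rate at the corresponding steps; see (S5.54).

## 4 Convergence Rates and Linearization

By Assumption 3 we may take $\mathbb E[uu^\top]=I_K$. This leaves $\mathcal S_K$ unchanged and multiplies $\zeta$ by a bounded factor. Then $\mathbb E\|u\|^2=K\le\zeta^2$, and Assumption 6 gives $K\to\infty$ and

$$\zeta\sqrt{K/N}=o(N^{-1/4}).\tag{4.1}$$

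For a vector or matrix valued function $\xi$ of one observation, possibly depending on $N$, Chebyshev's inequality gives

$$\|\mathbb P_N\xi-\mathbb E\xi\|=O_p\Big(\sqrt{\mathbb E\|\xi\|^2/N}\Big).\tag{4.2}$$

All three problems of Section 3.1 have the form

$$\max_{h\in\mathcal S_K}\ \mathbb P_N\big[A\phi(h)-\hat Th\big],\tag{4.3}$$

where $\phi\in\{\rho,\rho_1\}$, $A\in\{0,1\}$ is a function of one observation, and $\hat T_1,\dots,\hat T_N$ may depend on the whole sample.

**Proposition 1.** *Assume (4.1) and the following:*

- *$\mathbb E[A|X]\ge c$ for a constant $c>0$;*
- *$g$ maps $\mathcal X$ into a compact subset of the domain of $\phi$, and $\|g-g_K\|_\infty=o(N^{-1/2})$ for some $g_K\in\mathcal S_K$;*
- *$\|\hat T-T\|_N=O_p(\sqrt{K/N})$, where $T$ is a bounded function of one observation with $\mathbb E[T-A\phi'(g)|X]=0$.*

*Then, with probability tending to one, (4.3) has a unique solution $\hat g$. The error $e=\phi'(\hat g)-\phi'(g)$ has the following properties.*

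(i) *$\|e\|_N=O_p(\sqrt{K/N})$ and $\|e\|_\infty=o_p(N^{-1/4})$.*

(ii) *Let $V_N\to V$ in $L^2$ be nonrandom functions of one observation. There are nonrandom $v_N\in\mathcal S_K$ converging in $L^2$ to $v=\mathbb E[V|A=1,X]$ such that*

$$\mathbb P_N[AeV_N]\doteq\mathbb P_N\big[\{\hat T-A\phi'(g)\}v_N\big].$$

*Proof.* (i) Since $\mathbb E\|uu^\top\|^2\le\zeta^2K=o(N)$, (4.2) shows that, with probability tending to one,

$$\mathbb P_N[Auu^\top]\succeq (c/2)I_K,\qquad \mathbb P_N[uu^\top]\preceq2I_K .$$

We work on this event. There $\|\theta^\top u\|_N\le\sqrt2\|\theta\|$ for every $\theta\in\mathbb R^K$. By Cauchy–Schwarz, it follows that $\|\mathbb P_N[Ru]\|\le\sqrt2\|R\|_N$ for any $R_1,\dots,R_N$.

Let $F(\theta)$ be the criterion in (4.3) at $h=g_K+\theta^\top u$. With $R=A\{\phi'(g_K)-\phi'(g)\}+T-\hat T$,

$$\nabla F(0)=\mathbb P_N[\{A\phi'(g)-T\}u]+\mathbb P_N[Ru].$$

The first term has mean zero, so (4.2) bounds its norm by $O_p(\sqrt{K/N})$. The second has the same order because $\|R\|_N$ does.

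Fix a small $\varepsilon>0$. For large $N$ and $\|\theta\|\le\varepsilon/\zeta$, the values of $g_K+\theta^\top u$ stay in a fixed compact interval in the domain of $\phi$. Hence $\nabla^2F\preceq-2\kappa I_K$ on this ball, for a constant $\kappa>0$. The maximizer $\hat\theta$ of $F$ over the ball therefore satisfies

$$0\le F(\hat\theta)-F(0)\le\|\nabla F(0)\|\,\|\hat\theta\|-\kappa\|\hat\theta\|^2,$$

so that

$$\|\hat\theta\|=O_p(\sqrt{K/N})=o_p(1/\zeta).\tag{4.4}$$

With probability tending to one, $\hat\theta$ is interior to the ball, and by concavity it is then the unique global maximizer. For $\hat g=g_K+\hat\theta^\top u$ we obtain $\|\hat g-g\|_N=O_p(\sqrt{K/N})$ and, by (4.1), $\|\hat g-g\|_\infty=o_p(N^{-1/4})$. Since $\phi'$ is Lipschitz on compact intervals, (i) follows. Taylor's theorem also gives

$$\|e-\phi''(g)\hat\theta^\top u\|_\infty\le C\|g_K-g\|_\infty+C\|\hat g-g\|_\infty^2=o_p(N^{-1/2}).\tag{4.5}$$

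(ii) Put $\omega=-A\phi''(g)\ge0$. The seminorm $\|W\|_\omega=\mathbb E[\omega W^2]^{1/2}$ is bounded by a multiple of the $L^2$ norm, and is equivalent to that norm on functions of $X$. Let $\Pi$ be the corresponding orthogonal projection onto $\mathcal S_K$, and set $v_N=\Pi V_N$. Since $\mathbb E[\omega(V-v)|X]=0$, we have $\Pi V=\Pi v$. Thus

$$\|v_N-v\|_\omega\le\|V_N-V\|_\omega+\|\Pi v-v\|_\omega\to0 .$$

By the definition of $\Pi$, the vector $\xi=\omega(V_N-v_N)u$ has mean zero. Also $\mathbb E\|\xi\|^2=O(\zeta^2)$ and $\mathbb P_N|V_N-v_N|=O_p(1)$. So (4.5), (4.4), (4.2) and (4.1) give

$$\mathbb P_N[Ae(V_N-v_N)]\doteq-\hat\theta^\top\mathbb P_N\xi=O_p\big(\sqrt{K/N}\cdot\zeta/\sqrt N\big)\doteq0 .$$

Finally, the first-order condition of (4.3) in the direction $v_N$ is exactly

$$\mathbb P_N[Aev_N]=\mathbb P_N[\{\hat T-A\phi'(g)\}v_N].$$

Adding the last two displays proves (ii). □

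## 5 Proof of Theorem 1

The next lemma records what Proposition 1 says about $\hat a$ and $\hat d$. It is proved in Section 5.1.

**Lemma 1.** *Under Assumptions 3–6, $\|\hat a-a\|_\infty$ and $\|\hat d-d\|_\infty$ are $o_p(N^{-1/4})$. For nonrandom functions $V_N\to V$ in $L^2$,*

$$\mathbb P_N[(\hat a-a)V_N]\doteq\mathbb P_N[\delta^V-ap^V],\tag{5.1}$$

$$\mathbb P_N[(\hat d-d)V]\doteq\mathbb P_N\big[a(D-p^D)\,\mathbb E[V|X]\big].\tag{5.2}$$

**Part 1.** Put $t=N^{-1/4}$, $e=\hat d-d$ and $J=1\{|d|\le2t\}$. We work on the event $\|e\|_\infty\le t$, whose probability tends to one. There

$$\left|\frac{1\{|\hat d|\ge t\}}{\hat d}-\frac1d+\frac e{d^2}\right|\le\frac{2e^2+6t^2J}{|d|^3}.\tag{5.3}$$

Indeed, if $|\hat d|\ge t$, then $|d|\le2|\hat d|$ and the left side equals $e^2/(d^2|\hat d|)$. If $|\hat d|<t$, then $J=1$ and the left side is at most $(d^2+|ed|)/|d|^3\le6t^2/|d|^3$.

By Assumption 1 and Cauchy–Schwarz, $|Y|/|d|^3$ is integrable. Since $d\neq0$ almost surely, dominated convergence gives $\mathbb E[J|Y|/|d|^3]\to0$. Moreover $\|\hat a\|_\infty=O_p(1)$ and $\|e\|_\infty^2=o_p(N^{-1/2})$. Multiplying (5.3) by $|\hat aY|$ and averaging, we obtain

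$$\tilde\tau\doteq\mathbb P_N\Big[\hat a\frac Yd\Big]-\mathbb P_N\Big[e\frac{\hat aY}{d^2}\Big]\doteq\mathbb P_N\Big[\hat a\frac Yd\Big]-\mathbb P_N\Big[e\frac{aY}{d^2}\Big].$$

The second step uses $\|\hat a-a\|_\infty\|e\|_\infty=o_p(N^{-1/2})$.

Apply (5.1) to $Y/d$ and (5.2) to $aY/d^2$. Both are square integrable, and $\mathbb E[aY/d^2|X]=\delta/d$. By (2.1),

$$\tilde\tau\doteq\mathbb P_N\Big[\delta+\frac ad(Y-p^Y)\Big]-\mathbb P_N\Big[a(D-p^D)\frac\delta d\Big]=\tau+\mathbb P_N[\varphi_{eff}].$$

The function $\varphi_{eff}$ has mean zero. It is square integrable because $Y/d$ and $\delta/d$ are. The central limit theorem completes Part 1.

**Part 2.** It suffices to show that $\hat\tau\doteq\tilde\tau$. The two estimators differ only in terms with $J_iY_i\ne0$.

Under (a), we use $J|Y|\le4t^2J|Y|/d^2$ and Cauchy–Schwarz:

$$|\hat\tau-\tilde\tau|\le4t^2\,\|\hat a\|_\infty\,\|JY/d^2\|_N\,\|1/\hat d\|_N .$$

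This is $o_p(N^{-1/2})$, because $\mathbb E[JY^2/d^4]\to0$.

Under (b), we use $NJ\le16J/d^4$. The probability that $J_iY_i\neq0$ for some $i$ is at most

$$N\,\mathbb E[J1\{Y\ne0\}]\le16\,\mathbb E[J1\{Y\ne0\}/d^4]\to0 .$$

So $\hat\tau=\tilde\tau$ with probability tending to one. □

### 5.1 Proof of Lemma 1

In each application of Proposition 1 below, Assumptions 4–6 supply the conditions on $A$ and $g$. We also use the following consequence of (4.2). If $W$ is bounded with $\mathbb E[W|X]=0$, and $v_N(X)\to v(X)$ in $L^2$, then

$$\mathbb P_N[Wv_N]\doteq\mathbb P_N[Wv].\tag{5.4}$$

*The weights.* For $z=0,1$, take $A=1\{Z=z\}$, $\phi=\rho$, $\rho'(g)=1/f(z|\cdot)$ and $\hat T=T=1$. Part (i) gives $\|\hat a-a\|_\infty=o_p(N^{-1/4})$ and $\|\hat a-a\|_N=O_p(\sqrt{K/N})$. Part (ii) and (5.4) give

$$\mathbb P_N\Big[A\Big\{\hat w_K(z|X)-\frac1{f(z|X)}\Big\}V_N\Big]\doteq\mathbb P_N\Big[\Big\{1-\frac A{f(z|X)}\Big\}p_z^V\Big].$$

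Subtracting the case $z=0$ from the case $z=1$ yields (5.1).

*The denominator.* Take $A=1$, $\phi=\rho_1$, $\rho_1'(g)=d$, $\hat T=\hat aD$ and $T=aD$. The condition on $\hat T$ holds by the bound on $\|\hat a-a\|_N$ and because $\mathbb E[aD|X]=d$. Part (i) gives the rate for $\hat d$. With $v=\mathbb E[V|X]$, part (ii) gives

$$
\begin{aligned}
\mathbb P_N[(\hat d-d)V]&\doteq\mathbb P_N[(aD-d)v_N]+\mathbb P_N[(\hat a-a)Dv_N]\\
&\doteq\mathbb P_N[(aD-d)v]+\mathbb P_N[(d-ap^D)v].
\end{aligned}
$$

The second line uses (5.4) for the first term, and (5.1) with $Dv_N\to Dv$ for the second. This is (5.2). □

## 6 Discussion on Condition (a)

This section is not needed for Theorem 1. It shows that (a) cannot be derived from Assumptions 1–6. It refutes that step of the original proof, not the conclusion of the theorem.

*The model.* Let $X$ be uniform on $[0,1]$, and let $Z$ be an independent fair coin. Put $s(x)=x^{0.45}$ and $d=\tanh s$. Let $D=0$ when $Z=0$, let $\mathbb P(D=1|Z=1,X)=d$, and let $Y=d^2$. Assumptions 1, 2 and 4 hold.

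*The sieve.* Take $\rho_1=-\log\cosh$ and $K=\lfloor N^{1/100}\rfloor$. Let $\ell_K$ rise linearly from $-K^{20}$ to $K^{20}$ on $B_K=[K^{-70},2K^{-70}]$ and vanish elsewhere. For large $K$, set

$$u_K=\big(1,\ s,\ \cos2\pi x+\ell_K,\ \cos3\pi x,\ \dots,\ \cos(K-1)\pi x\big)^\top .$$

Since $\int_0^1s(x)\cos\pi x\,dx\ne0$, replacing $\cos\pi x$ by $s$ in the cosine basis defines a bounded invertible map of $L^2$. Also $\mathbb E[\ell_K^2]\le K^{-30}\to0$. Hence $u_K$ is a sieve basis satisfying Assumption 3. Assumption 5 holds with zero error, so for every $\alpha$. As $\zeta=O(K^{20})$, Assumption 6 holds too.

*The third coefficient.* Write $\hat d=\tanh\hat s$ with $\hat s=s+\hat\theta^\top u_K$. By (4.4), $\|\hat\theta\|=O_p(\sqrt{K/N})$. Let $q$ be a nonzero combination of $\cos\pi x$ and $\cos2\pi x$ that is orthogonal to $s$. Every coordinate of $\mathbb E[qu_K]$ vanishes except the third, $c_K$, which has a nonzero limit. With $V=q/(1-d^2)$, equations (4.2), (4.5) and (5.2) give

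$$c_K\hat\theta_3\doteq\hat\theta^\top\mathbb P_N[qu_K]\doteq\mathbb P_N[(\hat d-d)V]\doteq\mathbb P_N[a(D-p^D)V].$$

So $\sqrt N\hat\theta_3$ has a nondegenerate normal limit.

*Failure of (a).* Uniformly on $B_K$, we have $\hat s=\hat\theta_3\ell_K+O_p(K^{-31.5})$. At the two endpoints, $\hat\theta_3\ell_K$ has opposite signs and exact order $K^{-30}$. Thus $\hat s$ has a zero in $B_K$ with probability tending to one. Its slope on $B_K$ is $O_p(K^{40})$. The largest gap between sample points is $O_p(\log N/N)$, which is much smaller than the length of $B_K$. Therefore

$$\min_i|\hat d(X_i)|=O_p(N^{-0.6}\log N)=o_p(N^{-1/2}),$$

and $\mathbb P_N[\hat d^{-2}]\to\infty$ in probability.

## 7 Concluding Remarks

Efficiency of the calibration estimator follows from one linearization of the problem (4.3) together with the inequality (5.3).

Lemma 1 also covers the estimator $\mathbb P_N[\hat aY]/\mathbb P_N[\hat aD]$ of the local average treatment effect $\tau_{LATE}=\mathbb E[\delta^Y]/\mathbb E[d]$, where $\mathbb E[d]\neq0$. Applying (5.1) to $D$ and to $V=Y-\tau_{LATE}D$ gives the influence function $\{a(V-p^V)+\delta^V\}/\mathbb E[d]$. This is Theorem 4 of AHZ.

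By Part 1 of Theorem 1, under Assumptions 1–6 the estimator $\hat\tau$ has the efficient influence function if and only if the observable difference $\hat\tau-\tilde\tau$ is $o_p(N^{-1/2})$. We leave open whether this always holds when both (a) and (b) fail.
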